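# Compact Information Bases Need Not Give Compact Linear Formulations in Dynamic Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An information basis confines the slope of an affine policy to the span of a few matrices. This removes most policy parameters, yet the standard robust counterpart keeps one inequality for each pair of a constraint and a facet of the uncertainty set. We ask whether another linear formulation of the feasible policies can be smaller. For every uncertainty polytope of dimension $\nu\ge1$ and every $k$, we construct $k$ constraints and a basis of polylogarithmic size for which every such formulation has at least $k(\nu+1)$ inequalities. For a simplex, not one inequality of the standard counterpart can be saved. Similar bounds hold for a basis that is optimal for every cost vector (simplex uncertainty), and for a basis generated by the algorithm of Wei and Zhang (box uncertainty). The construction also gives polytopes of dimension $O(\log^6N)$ with $N$ facets and extension complexity exactly $N$. Finally, consider symmetric budget sets with $n$ parameters and integer budget $\Gamma$, and bases of sufficiently large polylogarithmic size. We show that the worst-case size of a constant-factor approximate linear formulation is $kn/\Gamma$, up to polylogarithmic factors.

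**Keywords:** robust optimization, affine policy, information basis, extension complexity

## 1 Introduction

Affine policies turn a dynamic robust linear problem with fixed recourse and polyhedral uncertainty into a linear program [3]. That program is large for two reasons. First, a policy with $m$ decisions and $n$ uncertain parameters has up to $mn$ slopes. Second, protecting $k$ constraints against a polytope with $s$ facets takes $ks$ nonnegative multipliers.

Wei and Zhang [19] address the first cause. They restrict the slope matrix to the span of $d$ basis matrices, give an algorithm that generates these matrices, and propose small bases as a way to approximate large problems. Their bidual formulation, however, has at least $ks$ inequalities however small $d$ is. It is natural to hope that this is an artifact of dualization. Constant policies need only $k$ inequalities, and low-dimensional polyhedra often have very small lifted descriptions. Our main finding is that this improvement is impossible in general.

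> *Even with polylogarithmically many decisions and basis matrices, a linear description of the feasible policies may need one inequality for every pair of a constraint and a dimension of the uncertainty set.*

Our bounds concern linear formulations whose constraints do not depend on the cost vector, as in the standard robust counterpart. They allow arbitrary auxiliary variables and unlimited preprocessing. They are asymptotic, with large constants, and they do not bound the time needed to solve a problem with one given cost vector.

### 1.1 Sparsity and Formulation Size

#### 1.1.1 Sparse Policies

The paper [19] presents information bases as a generalization of *information filters*, which allow only selected slopes to be nonzero. Filters do shrink formulations. Lu and Sturt [14] use them to obtain compact counterparts of production-inventory problems under box uncertainty. More crudely, a filter with $d$ entries always admits $O(kd)$ inequalities under box or symmetric budget uncertainty (Proposition 1). We show that this property is lost on passing from filters to bases.

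#### 1.1.2 Extended Formulations in Low Dimension

The extension complexity of a polyhedron is the least number of inequalities in a lifted description of it [20]. It is $O(\log N)$ for a regular $N$-gon [4] and $O(N^{2/3})$ for every $N$-gon [18]. It can fail to be additive even under Cartesian products [13], so a bound for $k$ constraints does not follow from a bound for one.

The closest earlier result is due to Kwan, Sauermann and Zhao [11]. They construct polytopes with at most $N$ facets and extension complexity $N^{1-o(1)}$, in dimension $\exp(O(\sqrt{\log N}\log\log N))$. We obtain exactly $N$, in polylogarithmic dimension. In the published examples known to us where extension complexity equals the number of facets, such as cubes and Birkhoff polytopes [8], that number is polynomial in the dimension.

Our exact bound uses a variant of the unique disjointness matrix from [9]. Like Kaibel and Weltge [10], we count only the disjoint pairs in a rectangle, and we weight them by a sparse product measure in the spirit of [1]. Codes, which we also use, appear in the recent exponential lower bounds of [21]. Our approximate bound applies the hyperplane separation method [15] to nested polyhedra [6]. It borrows from work on gap Hamming distance [7, 17] the idea that inner products cannot be too concentrated on a large rectangle.

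### 1.2 Contributions

- We construct polytopes of dimension $O(\log^6N)$ with $N$ facets and extension complexity $N$ (Corollary 1).
- For every uncertainty polytope of dimension $\nu\ge1$, we give $k$ constraints and a polylogarithmic basis that require $k(\nu+1)$ inequalities (Theorem 1). For a simplex, this is exactly the size of the standard counterpart.
- We prove a lower bound of $kn$ for two instances with $n$ uncertain parameters and $k+\operatorname{polylog}(kn)$ constraints. In the first, over a simplex, one polylogarithmic basis is optimal for all costs (Theorem 2). In the second, over a box, the basis is the output of the algorithm in [19] (Theorem 3).
- For symmetric budget sets and sufficiently large polylogarithmic bases, we show that constant-factor approximation reduces the worst-case size to $kn/\Gamma$ and no further, up to polylogarithmic factors (Theorems 4 and 5).

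Section 2 fixes the setting, and Section 3 gives the main construction. Sections 4 and 5 treat exact and approximate formulations. Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $A_i$ for a row of $A$, $A_{:\ell}$ for a column, and $\mathbf 1$ for the all-ones vector. A *sign matrix* has entries $\pm1$. For an integer $\Gamma\in[n]$, the norm $\|v\|_{(\Gamma)}$ is the sum of the $\Gamma$ largest magnitudes in $v\in\mathbb R^n$.

For a nonnegative matrix $M$, $\operatorname{rank}_+M$ is the least number of nonnegative rank-one matrices that sum to $M$. A *rectangle* is a product of a row set and a column set on which $M$ is positive. The least number of rectangles covering all positive entries is $\operatorname{rc}M$. If $M$ has $N$ rows, then $\operatorname{rc}M\le\operatorname{rank}_+M\le N$.

### 2.2 Problem Setting

Following [19], we consider
$$
\min_{y(\cdot)}\ \max_{\xi\in\Xi}\ \langle c,\xi\rangle+\langle a,y(\xi)\rangle
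\qquad\text{s.t.}\qquad C\xi\le Ay(\xi)\quad\forall\xi\in\Xi, \tag{1}
$$
where $\Xi\subset\mathbb R^n$ is a polytope and $A$ has $k$ rows. All our hard instances have two stages. First-stage decisions are constant, and second-stage decisions may depend on all of $\xi$.

**Definition 1** (Feasible Policy Set)**.** An information basis $T$ consists of linearly independent matrices $T_1,\dots,T_d$ that respect the stages. With $T(p)=\sum_\ell p_\ell T_\ell$, its feasible policy set is
$$
Q_T(\Xi)=\{(p_0,p)\mid C\xi\le A(p_0+T(p)\xi)\ \ \forall\xi\in\Xi\}.
$$

When specifying a basis, we omit the zero rows that belong to first-stage decisions.

**Definition 2** (Formulation Size)**.** A *formulation* of a set $Q$ is a system of linear equations and inequalities, possibly with extra variables, whose solution set projects onto $Q$. Its *size* is the number of inequalities, including sign constraints. The least size is the extension complexity $\operatorname{xc}Q$.

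Let $\Xi=\{\xi\mid B\xi\le b\}$ have positive dimension, where $B$ has $s$ rows. Duality gives the *standard counterpart*
$$
\Lambda B=C-AT(p),\qquad \Lambda b=Ap_0,\qquad \Lambda\in\mathbb R_+^{k\times s}, \tag{2}
$$
a formulation of $Q_T(\Xi)$ of size $ks$. The second condition may be written as an equation because some $\lambda\ge0$ has $\lambda^\intercal B=0$ and $\lambda^\intercal b>0$. To find it, add the dual certificates for the maximum and minimum of a linear function that is not constant on $\Xi$. Any equations describing $\Xi$ receive free multipliers, so $s$ may be taken to be the number of facets.

The *symmetric budget set* [5] is $\Xi_\Gamma=\{\xi\mid\|\xi\|_\infty\le1,\ \|\xi\|_1\le\Gamma\}$, with $\Gamma\in[n]$. The case $\Gamma=n$ is the box. Over $\Xi_\Gamma$, constraint $i$ reads $\|C_i-A_iT(p)\|_{(\Gamma)}\le A_ip_0$. For weights $\omega\ge0$, define the seminorm
$$
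\|v\|_\omega=\max\Big\{\sum_j\omega_j\xi_jv_j\ \Big|\ \|\xi\|_\infty\le1,\ \sum_j\omega_j|\xi_j|\le\Gamma\Big\}
=\min_{\theta\ge0}\Big\{\Gamma\theta+\sum_j\omega_j(|v_j|-\theta)_+\Big\}. \tag{3}
$$
The two expressions agree by duality, and $\omega=\mathbf 1$ gives $\|v\|_{(\Gamma)}$. The second expression describes the epigraph with $3|\operatorname{supp}\omega|+2$ inequalities.

### 2.3 Filters and Factorizations

The following observation is our benchmark.

**Proposition 1.** *If each of the $d$ basis matrices has a single nonzero entry, then $\operatorname{xc}Q_T(\Xi_\Gamma)\le k(6d+2)$.*

*Proof.* At most $d$ entries of $C_i-A_iT(p)$ depend on $p$. Sort the other entries by decreasing magnitude. In selecting the $\Gamma$ largest magnitudes, we may always include the first $(\Gamma-d)_+$ of these and exclude those after position $\Gamma$. At most $2d$ entries remain undecided. Apply (3) to them, with budget $\min(\Gamma,d)$. □

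All our lower bounds use the easy direction of Yannakakis' theorem [20].

**Lemma 1.** *Let $Q\ne\emptyset$ have a formulation of size $R$, and let $f_1,\dots,f_N$ be affine functions that are nonnegative on $Q$. There are vectors $u_0,\dots,u_R\in\mathbb R^N_+$ and functions $v_0,\dots,v_R:Q\to\mathbb R_+$, with $v_0=1$, such that*
$$
f_j(x)=\sum_{\alpha=0}^Ru_{\alpha j}v_\alpha(x)\qquad\forall x\in Q,\ j\in[N].
$$
*If every $f_j$ vanishes somewhere on $Q$, then $u_0=0$.*

*Proof.* By Farkas' lemma, on the lifted polyhedron $f_j$ is a nonnegative combination of the $R$ slacks and the constant $1$. Choose a lift of each $x$, and let $v_\alpha(x)$ be its slacks. For the last claim, evaluate at a zero of $f_j$. □

## 3 Polytopes with No Smaller Extension

In this section we build a nonnegative matrix of polylogarithmic rank whose rectangle covering number equals its number of rows. We then index its rows by pairs of a constraint and a scenario.

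### 3.1 A Covering Bound Without Loss

For $N\ge2$, set
$$
t=\lceil3\ln N\rceil+500,\qquad \delta=\frac1{2t+4}<10^{-3}.
$$

**Lemma 2.** *Let $S_1,\dots,S_N$ be subsets of a finite set $E$, each of size $h\ge1$, with $|S_i\cap S_j|\le\delta h$ for $i\ne j$. For $\eta\in\mathbb Z_+^E$, put $x_j(\eta)=\sum_{e\in S_j}\eta_e$. Then the nonnegative matrix*
$$
M_{j\eta}=(x_j(\eta)-1)(x_j(\eta)-2)
$$
*has $\operatorname{rc}M=N$.*

*Proof.* Let the coordinates of $\eta$ be independent Poisson variables of mean $1/h$. Each $x_j$ is then Poisson with mean $1$. For $J\subseteq[N]$, define
$$
\mathcal G_J=\{\eta\mid x_j(\eta)\notin\{1,2\}\ \ \forall j\in J\},\qquad
\operatorname{wt}(J)=\sum_{j\in J}\Pr(x_j=0,\ \eta\in\mathcal G_J).
$$
A rectangle with row set $J$ has all its columns in $\mathcal G_J$. Every entry with $x_j=0$ must be covered, so the row sets $J_1,\dots,J_R$ of a cover satisfy $\sum_\alpha\operatorname{wt}(J_\alpha)\ge N/e$. It therefore suffices to prove $\operatorname{wt}(J)\le1/e$ for every $J$. This is clear when $|J|\le1$.

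For $|J|\ge2$, fix $J_0\subseteq J$ of size $\kappa=\min(|J|,3)$. We bound the contributions of $J_0$ and $J\setminus J_0$ separately.

*Rows in $J_0$.* For $j\in J_0$, at most $2\delta h$ elements of $S_j$ lie in another set indexed by $J_0$. Replace their contribution to $x_j$ by a fresh Poisson variable of the same mean. This changes $x_j$ with probability at most $4\delta$, and the $\kappa$ resulting variables are independent. With $\zeta=\Pr(x_j\notin\{1,2\})=1-3/(2e)<0.45$, we obtain
$$
\sum_{j\in J_0}\Pr(x_j=0,\ \eta\in\mathcal G_{J_0})\le\kappa\Big(\frac{\zeta^{\kappa-1}}e+12\delta\Big),
\qquad \Pr(\mathcal G_{J_0})\le\zeta^\kappa+12\delta. \tag{4}
$$
If $|J|=2$, this gives $\operatorname{wt}(J)<0.356<1/e$. From now on, $\kappa=3$.

*Rows outside $J_0$.* For $\eta\in\mathcal G_J$, let $Z(\eta)$ count the indices $j\in J\setminus J_0$ with $x_j(\eta)=0$. Select $\min(Z(\eta),t)$ of these sets. The *private part* of a selected set consists of its elements that lie in no other selected set and in no set indexed by $J_0$. It has at least $h-(t+2)\delta h=h/2$ elements.

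Let $I(\eta)$ contain all vectors obtained from $\eta$ by raising at most one coordinate in each private part from $0$ to $1$. Each raise multiplies the probability of the vector by $1/h$. Hence
$$
I(\eta)\subseteq\mathcal G_{J_0},\qquad \Pr(I(\eta))\ge(3/2)^{\min(Z(\eta),t)}\Pr(\{\eta\}).
$$

The sets $I(\eta)$, $\eta\in\mathcal G_J$, are pairwise disjoint, because $\eta$ can be recovered from any $\eta'\in I(\eta)$. To do so, set to zero all coordinates in the sets $S_j$, $j\in J$, with $x_j(\eta')\in\{1,2\}$. Each such set has $x_j(\eta)\le2$, hence $x_j(\eta)=0$, so nothing from $\eta$ is erased. Each raised coordinate lies in a selected set with $x_j(\eta')=1$, so it is erased.

Every integer $z\ge0$ satisfies $z\le\frac89(3/2)^z$, and $N\le\frac89(3/2)^t$. Thus $Z\le\frac89(3/2)^{\min(Z,t)}$. By disjointness, the rows outside $J_0$ contribute
$$
\sum_{\eta\in\mathcal G_J}Z(\eta)\Pr(\{\eta\})\le\frac89\sum_{\eta\in\mathcal G_J}\Pr(I(\eta))\le\frac89\Pr(\mathcal G_{J_0}).
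$$
Together with (4), this gives
$$
\operatorname{wt}(J)\le3\Big(\frac{\zeta^2}e+12\delta\Big)+\frac89(\zeta^3+12\delta)<0.353<\frac1e. \qquad\square
$$

### 3.2 Separating Constraints from Scenarios

For $U\in\mathbb R^{k\times d}$, $W\in\mathbb R^{n\times d}$ and $p\in\mathbb R^d$, write
$$
G(p)=U\operatorname{diag}(p)W^\intercal\in\mathbb R^{k\times n}.
$$
In our instances, $U$ will supply the constraints and $W$ the basis.

**Proposition 2.** *Let $N=kn\ge2$. There are $d=O(\log^6N)$, sign matrices $U,W$ of the above shapes, and a finite set $\mathcal H\subset[-1,1]^d$ such that the matrix*
$$
M=[G_{ij}(p)]_{(i,j)\in[k]\times[n],\ p\in\mathcal H}
$$
*is nonnegative and has $\operatorname{rc}M=\operatorname{rank}_+M=N$. No column of $M$ is zero, and every row contains a zero.*

*Proof.* Choose $q=2^\iota\in[6/\delta,12/\delta)$ with $\iota$ an integer, and let $h=\lceil2\delta^{-1}\log_2N\rceil$. Draw independent uniform functions $f_1,\dots,f_k,g_1,\dots,g_n:[h]\to\mathbb F_2^\iota$. In $E=[h]\times\mathbb F_2^\iota$, let $S_{ij}$ be the graph of $f_i+g_j$.

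For two different index pairs, the intersection size is binomial with mean $h/q\le\delta h/6$. By Chernoff's bound, it exceeds $\delta h$ with probability at most $2^{-\delta h}\le N^{-2}$. Some choice of the functions therefore satisfies the hypothesis of Lemma 2. Fix that choice.

Let $\mathcal L$ be the span of the $hq=O(\log^3N)$ rank-one sign matrices
$$
[\chi(f_i(\tau))\,\chi(g_j(\tau))]_{ij},
$$
where $\tau\in[h]$ and $\chi$ is a character of $\mathbb F_2^\iota$. Expanding each $\eta(\tau,\cdot)$ in characters shows that $[x_{ij}(\eta)]_{ij}\in\mathcal L$. The trivial character puts the all-ones matrix in $\mathcal L$ too.

Thus $[(x_{ij}(\eta)-1)(x_{ij}(\eta)-2)]_{ij}$ is an entrywise product of two members of $\mathcal L$. It lies in the span of the $d=(hq)^2$ pairwise products of the generators. These products are again rank-one sign matrices, and we write them as $U_{:\ell}W_{:\ell}^\intercal$. Every column of the matrix in Lemma 2 now has the form $G(p)$.

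Keep one column for each nonempty support pattern, and scale its $p$ by a positive number into $[-1,1]^d$. This preserves the covering number. Finally, a unit vector $\eta$ supported in $S_{ij}\setminus S_{i'j'}$ gives a nonzero column that vanishes in row $(i,j)$. □

**Corollary 1.** *For every $N\ge2$, there is a polytope of dimension $O(\log^6N)$ with exactly $N$ facets and extension complexity $N$.*

*Proof.* Take $k=N$ and $n=1$, and let $P=\{g\in G(\mathbb R^d)\mid g\ge0,\ \mathbf 1^\intercal g=1\}$. This polytope has dimension below $d$ and at most $N$ facets. It contains a positive multiple of each column of $M$. Lemma 1, applied to the coordinate functions, gives $\operatorname{xc}P\ge\operatorname{rank}_+M=N$. In particular, $P$ has at least $N$ facets. □

*Remark 1.* Taking the functions $f_i+g_j$ to be distinct words of a Reed–Solomon code of length $h=q=O(\log^2N)$ makes $U$ and $W$ explicit, with $d=O(\log^8N)$.

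## 4 Part 1: Exact Formulations

### 4.1 Arbitrary Polyhedral Uncertainty

We first show that no choice of uncertainty polytope avoids the obstruction.

**Theorem 1.** *Let $\Xi$ be a polytope of dimension $\nu\ge1$, let $k\ge1$, and put $N=k(\nu+1)$. There are $d=O(\log^6N)$, a system of $k$ constraints on $d$ second-stage decisions, and a basis $T$ of $d$ matrices such that*
$$
\operatorname{xc}Q_T(\Xi)\ge k(\nu+1).
$$
*If $\Xi$ is a simplex, the standard counterpart (2) is a smallest formulation of this set.*

*Proof.* Apply Proposition 2 with $\nu+1$ in place of $n$, and number the rows of $W$ from $0$ to $\nu$. The constraints are $Uy(\xi)\ge0$.

Choose faces $\emptyset=F_{-1}\subset F_0\subset\dots\subset F_\nu=\Xi$ with $\dim F_j=j$, and points $\xi^j\in F_j\setminus F_{j-1}$. Put $\phi_0=1$. For $j\ge1$, let $\phi_j$ be an affine function that is nonnegative on $\Xi$, vanishes on $F_{j-1}$, and equals $1$ at $\xi^j$. For $\lambda>0$, define
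$$
\Phi(\xi)=(\lambda^j\phi_j(\xi))_{j=0}^\nu,\qquad y^p(\xi)=\operatorname{diag}(p)W^\intercal\Phi(\xi).
$$
Let $T_\ell$ be the slope matrix of $y^{e_\ell}$. It is supported on row $\ell$. That row is nonzero, since $y^{e_\ell}_\ell(\xi^1)-y^{e_\ell}_\ell(\xi^0)=\pm\lambda$. So $T$ is a basis, and $y^p$ has slope $T(p)$. For $p\in\mathcal H$, this policy is feasible because $Uy^p(\xi)=G(p)\Phi(\xi)\ge0$.

The functions $f_{ij}(y)=\lambda^{-j}U_iy(\xi^j)$ are linear in the policy parameters. They are nonnegative on $Q_T(\Xi)$ and vanish at the zero policy. Moreover,
$$
f_{ij}(y^p)=G_{ij}(p)+\sum_{j'<j}\lambda^{j'-j}\phi_{j'}(\xi^j)G_{ij'}(p).
$$
Hence $M^\lambda=[f_{ij}(y^p)]_{(i,j),\,p\in\mathcal H}$ tends to $M$ as $\lambda\to\infty$. By Lemma 1, $\operatorname{xc}Q_T(\Xi)\ge\operatorname{rank}_+M^\lambda$.

Matrices of nonnegative rank at most $N-1$ form a closed set. Indeed, once the left factors are scaled to have sum $1$, the right factors are bounded by the column sums, so factorizations have convergent subsequences. Thus $\operatorname{rank}_+M^\lambda=N$ for all large $\lambda$. The last claim holds because a simplex has $\nu+1$ facets. □

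### 4.2 A Basis That Is Optimal for All Costs

Theorem 1 leaves open whether a better basis would help, or whether optimal values can be obtained without describing every policy. The next instance excludes both possibilities, and it has small integer coefficients.

**Theorem 2.** *Let $kn\ge2$ and $\Xi=\{\xi\in\mathbb R^n_+\mid\mathbf 1^\intercal\xi=1\}$. For some $d=O(\log^6(kn))$, there is a system of $k+4d$ constraints, with first-stage decisions $w\in\mathbb R^d$, second-stage decisions $y\in\mathbb R^d$ and coefficients in $\{0,\pm1,\pm2\}$, that has the following properties.*

1. *One basis of $d$ matrices yields, for every cost $(a,c)$, a policy that is optimal among all two-stage policies.*
2. *Suppose that a fixed linear system, in $w$ and any extra variables, gives the correct optimal value for every first-stage cost $\langle a,w\rangle$. Then it has at least $kn$ inequalities.*

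*Proof.* Take $U,W$ from Proposition 2, and write $\sigma=W^\intercal\xi$. The constraints are
$$
|y_\ell-w_\ell|\le1-\sigma_\ell,\qquad |y_\ell+w_\ell|\le1+\sigma_\ell\quad(\ell\in[d]),\qquad Uy\ge0.
$$
They have the form (1), since $1=\mathbf 1^\intercal\xi$ on $\Xi$.

At the vertex $e_j$ we have $\sigma_\ell=W_{j\ell}=\pm1$. There, the first two conditions say exactly that $y_\ell=W_{j\ell}w_\ell$ and $|w_\ell|\le1$. Every feasible first-stage decision therefore lies in
$$
F=\{w\in[-1,1]^d\mid G(w)\ge0\}.
$$
Conversely, for $w\in F$, the policy $y(\xi)=\operatorname{diag}(w)W^\intercal\xi$ is feasible at the vertices and hence on $\Xi$. It uses the basis $T_\ell=e_\ell W_{:\ell}^\intercal$. Its worst-case cost occurs at a vertex, where it agrees with every feasible policy having the same $w$. This proves the first claim.

The solution set of a system as in the second claim projects to a closed convex set with the same support function as $F$. The system is therefore a formulation of $F$. Since $\mathcal H\cup\{0\}\subseteq F$, Lemma 1 applied to the functions $G_{ij}(w)$ gives $\operatorname{xc}F\ge kn$. □

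The standard counterpart of this instance has size at most $(k+4d)n$. When $k=n$, it is thus optimal up to a factor $1+o(1)$. In that case the constraints and the basis have only $n\operatorname{polylog}n$ nonzero entries, yet $n^2$ inequalities are needed.

### 4.3 A Basis Generated by the Wei–Zhang Algorithm

Algorithm 1 of [19] starts from the empty basis. Given $T_1,\dots,T_j$, it solves the bidual
$$
\begin{aligned}
\max_{\xi\in\Xi,\ u\ge0,\ V}\quad&\langle c,\xi\rangle+\langle C,V\rangle\\
\text{s.t.}\quad&A^\intercal u=a,\qquad V_i\in u_i\Xi\ \ \forall i,\qquad
\langle a\xi^\intercal-A^\intercal V,\,T_\ell\rangle=0\ \ \forall\ell\le j.
\end{aligned} \tag{5}
$$
It then appends the slope matrix $P$ that respects the stages and minimizes the Frobenius norm of $[a^\intercal;-A]P-[\xi^\intercal;V]$.

**Theorem 3.** *Let $kn\ge2$ and $\Xi=[-1,1]^n$. For some $d=O(\log^6(kn))$, there is a two-stage instance with $k+3d$ constraints and $d+3$ decisions on which every run of this algorithm reaches the optimal affine value after exactly $d$ steps. Each step at least halves the gap. The resulting basis satisfies $\operatorname{xc}Q_T(\Xi)\ge kn$.*

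*Proof.* Take $U,W$ from Proposition 2. Since $\|U\|_F^2=kd$, we may define $\tilde U=(kd\,I-U^\intercal U)^{1/2}$. With first-stage decisions $z_0,z_1,z_2$ and second-stage decisions $y$, minimize $z_0$ subject to
$$
|y_\ell-2^{-\ell}\langle W_{:\ell},\xi\rangle|\le z_0\quad(\ell\in[d]),\qquad Uy\le z_1\mathbf 1,\qquad\tilde Uy\le z_2\mathbf 1.
$$
We claim that the algorithm generates $T_\ell=e_\ell W_{:\ell}^\intercal$ in order, up to nonzero scalars. Suppose that it has produced the first $j<d$ of these matrices.

Since $z_1,z_2$ have no cost, $A^\intercal u=a$ forces the multipliers of the last $k+d$ constraints to vanish. The corresponding rows of $V$ vanish too. Let $u_\ell^\pm$ and $V_\ell^\pm$ belong to the constraints $\pm2^{-\ell}\langle W_{:\ell},\xi\rangle\le z_0\pm y_\ell$. Put $\mu_\ell=u^+_\ell+u^-_\ell$ and $X_\ell=V_\ell^+-V_\ell^-$. Then $u^+=u^-$, $\sum_\ell\mu_\ell=1$ and $\|X_\ell\|_\infty\le\mu_\ell$. Also $\langle W_{:\ell},X_\ell\rangle=0$ for $\ell\le j$. The objective of (5) is therefore
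$$
\sum_{\ell>j}2^{-\ell}\langle W_{:\ell},X_\ell\rangle\le n\sum_{\ell>j}2^{-\ell}\mu_\ell\le n2^{-j-1}.
$$
The bound is attained by $u_{j+1}^\pm=\frac12$ and $V_{j+1}^\pm=\pm\frac12W_{:j+1}^\intercal$, and equality forces $X=T_{j+1}$.

The columns of $A$ that belong to $y$ have Gram matrix $2I+U^\intercal U+\tilde U^2=(2+kd)I$. The least-squares step thus returns $-X/(2+kd)$, which proves the claim. With all $d$ matrices, $z_0=0$ is feasible and therefore optimal.

For $p\in\mathcal H\cup\{0\}$, take $y(\xi)=\operatorname{diag}(p)W^\intercal(\xi-\mathbf 1)$, $z_1=0$, and $z_0,z_2$ large. This policy is feasible, since $Uy(\xi)=G(p)(\xi-\mathbf 1)\le0$. The function $z_1-U_iy(\mathbf 1-2e_j)$ is nonnegative on $Q_T(\Xi)$ and equals $2G_{ij}(p)$ at this policy. Lemma 1 completes the proof. □

*Remark 2.* A filter with the same number of parameters would need only $O((k+d)d)$ inequalities, by Proposition 1. The hard constraints in Theorem 3 do not affect the optimum for the cost that generated the basis. The theorem shows that the algorithm's output need not have a compact policy set, while Theorem 2 shows that such constraints can determine the optimal values.

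## 5 Part 2: Approximate Formulations

We now allow a formulation to be conservative. As in [2], we measure conservatism by inflating the uncertainty set.

**Definition 3** (Approximate Formulation)**.** For $\rho\ge1$, a *$\rho$-formulation* is a formulation of some set $Q$ with $Q_T(\rho\Xi_\Gamma)\subseteq Q\subseteq Q_T(\Xi_\Gamma)$.

### 5.1 Lower Bound

Approximation destroys the zeros used in Lemma 2, so we use a variance argument instead.

**Lemma 3.** *Let $N\ge2$, $\rho\ge1$, $\gamma=1/(12\rho^2\ln N)$ and $\mu=\gamma/\sqrt{8\ln N}$. Let $q_1,\dots,q_N$ be unit vectors with $|\langle q_i,q_j\rangle|\le\mu$ for $i\ne j$, and let $K=\{p\mid|\langle q_j,p\rangle|\le1\ \forall j\}$. If $K/\rho\subseteq Q\subseteq K$, then every formulation of $Q$ has size $R\ge\gamma^2N/8-1$.*

*Proof.* We may assume $\gamma^2N>8$, which implies $N>500$. Let $g$ be a standard Gaussian vector, and set
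$$
x_j=\langle q_j,g\rangle,\qquad\beta=\sqrt{2\gamma}<1,\qquad\varphi(x)=1-\gamma-(x+\beta)^2.
$$
Gaussian moments give $\mathbb E[(1-\beta x_j)\varphi(x_j)]=\beta^2-\gamma=\gamma$. By Hölder's inequality, the $L^2$ norm of this variable is at most $(1+3^{1/4})(1+(1+105^{1/8})^2)<21$.

The event $\mathcal E=\{\max_j|x_j|\le\sqrt{6\ln N}\}$ fails with probability at most $2N^{-2}$. By Cauchy–Schwarz, restricting to $\mathcal E$ changes each expectation by at most $21\sqrt2/N<\gamma/2$. Thus
$$
\mathbb E\Big[1_{\mathcal E}\sum_j(1-\beta x_j)\varphi(x_j)\Big]\ge\frac{\gamma N}2. \tag{6}
$$

On $\mathcal E$ we have $\beta g\in K/\rho\subseteq Q$, so Lemma 1 gives $1-\beta x_j=\sum_\alpha u_{\alpha j}v_\alpha(\beta g)$. Discard the zero vectors $u_\alpha$ and rescale so that $\max_ju_{\alpha j}=1$. Then $v_\alpha\le2$, and the left side of (6) is at most $2\sum_\alpha\mathbb E(\sum_ju_{\alpha j}\varphi(x_j))_+$. There are at most $R+1$ terms, so it suffices to show
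$$
\mathbb E\Big(\sum_ju_j\varphi(x_j)\Big)_+\le\frac2\gamma\qquad\text{for all nonzero }u\in[0,1]^N. \tag{7}
$$

Put $r=\sum_ju_j$, $\pi=u/r$, $Y=\sum_j\pi_j(x_j+\beta)^2$ and $\Sigma=\sum_j\pi_jq_jq_j^\intercal$. Then
$$
\operatorname{tr}\Sigma=1,\qquad\operatorname{tr}\Sigma^2\le1/r+\mu^2\le\sigma:=2\max(1/r,\mu^2).
$$
For $\theta>0$ and an independent standard Gaussian vector $g'\in\mathbb R^N$,
$$
e^{-\theta Y}=\mathbb E_{g'}\exp\Big(\mathrm i\sum_j\sqrt{2\theta\pi_j}\,g'_j(x_j+\beta)\Big).
$$
After averaging over $g$, the integrand is a positive number independent of $\beta$ times a phase, which equals $1$ at $\beta=0$. Setting $\beta=0$ can therefore only increase $\mathbb Ee^{-\theta Y}$. As in [12], the inequality $\ln(1+z)\ge z-z^2/2$ for $z\ge0$ now gives
$$
\mathbb Ee^{-\theta Y}\le\det(I+2\theta\Sigma)^{-1/2}\le e^{-\theta+\theta^2\sigma}.
$$
Use $z_+\le e^{\theta z}/(e\theta)$ with $\theta=\gamma/(2\sigma)$. The left side of (7) is
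$$
r\,\mathbb E(1-\gamma-Y)_+\le\frac{2r\sigma}{e\gamma}\,e^{-\gamma^2/(4\sigma)}.
$$
If $\sigma=2/r$, this is at most $4/(e\gamma)$. If $\sigma=2\mu^2$, the exponential equals $1/N$, and the bound is at most $4\mu^2/(e\gamma)$. Both are below $2/\gamma$. □

**Theorem 4.** *Let $\rho\ge1$, $\Gamma\in[n]$, $N=k\lfloor n/\Gamma\rfloor\ge2$ and $d\ge6912\rho^4\ln^4N$. There are a two-stage instance over $\Xi_\Gamma$, with $k$ constraints and $d+1$ decisions, and a basis of $d$ matrices for which every $\rho$-formulation has size at least*
$$
\frac{k\lfloor n/\Gamma\rfloor}{1152\,\rho^4\ln^2N}-1.
$$

*Proof.* Put $n'=\lfloor n/\Gamma\rfloor$, and draw $U\in\{\pm1\}^{k\times d}$ and $W\in\{\pm1\}^{n'\times d}$ uniformly and independently. Let $q_{ij}=(U_{i\ell}W_{j\ell}/\sqrt d)_\ell$. For different index pairs, the inner product of these unit vectors is an average of $d$ independent signs. With $\mu$ as in Lemma 3, its magnitude exceeds $\mu$ with probability at most $2e^{-d\mu^2/2}\le2N^{-3}$. So the hypothesis of Lemma 3 holds with probability at least $1-1/N$.

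Choose $n'$ disjoint blocks of $\Gamma$ coordinates, and let $\bar\xi$ list the block averages of $\xi$. As $\xi$ ranges over $\Xi_\Gamma$, the vector $\bar\xi$ ranges over the unit $\ell_1$ ball. Take the constraints $Uy\le z\mathbf 1$, with first-stage decision $z$, and the basis $T(p)\xi=\operatorname{diag}(p)W^\intercal\bar\xi$.

Now fix $z=\sqrt d$ and set the intercept of $y$ to zero. This adds only equations to a formulation. The corresponding sections of $Q_T(\Xi_\Gamma)$ and $Q_T(\rho\Xi_\Gamma)$ are $K$ and $K/\rho$, so Lemma 3 applies. □

### 5.2 Upper Bound

The factor $1/\Gamma$ can be attained by importance sampling. We adapt Schechtman's method for subspaces of $L_1$ [16].

**Theorem 5.** *For every instance over $\Xi_\Gamma$ with $k$ constraints, every basis of $d\ge1$ matrices and every $\varepsilon\in(0,1]$, there is a $(1+\varepsilon)$-formulation of size*
$$
O\Big(\frac{kn}\Gamma\cdot\frac{d^2\log(2/\varepsilon)}{\varepsilon^2}\Big).
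$$

*Proof.* Fix a constraint $i$. The vectors $C_i-A_iT(p)$ lie in a subspace $\mathcal V\subseteq\mathbb R^n$ of some dimension $D$ with $1\le D\le d+1$. By Auerbach's lemma, $\mathcal V$ has a basis $v^1,\dots,v^D$ of $\ell_1$-unit vectors in which every coefficient of any $v\in\mathcal V$ has magnitude at most $\|v\|_1$. Put $\lambda_j=\sum_\ell|v^\ell_j|$. Then
$$
\sum_j\lambda_j=D,\qquad|v_j|\le\lambda_j\|v\|_1\le\lambda_j\frac n\Gamma\|v\|_{(\Gamma)}\quad\forall v\in\mathcal V.
$$
Let $\tau=\varepsilon/12$ and $\pi_j=\min\{1,L(\lambda_jn+1)/\Gamma\}$, where $L$ is chosen below. Independently, set $\omega_j=1/\pi_j$ with probability $\pi_j$ and $\omega_j=0$ otherwise.

Fix $v\in\mathcal V$ with $\|v\|_{(\Gamma)}=1$, and let $H$ index its $\Gamma$ largest magnitudes. The sums $\sum_{j\in H}\omega_j|v_j|$ and $\sum_{j\in H}\omega_j/\Gamma$ both have mean $1$, and their nonconstant terms lie in $[0,1/L]$. By Bernstein's inequality, both lie in $[1-\tau,1+\tau]$ except with probability $4e^{-\tau^2L/3}$.

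On this event, evaluate the maximum in (3) at $\xi_j=\operatorname{sign}(v_j)/(1+\tau)$ for $j\in H$ and $\xi_j=0$ elsewhere. Evaluate the minimum at $\theta=\min_{j\in H}|v_j|\le1/\Gamma$. This gives
$$
1-2\tau\le\|v\|_\omega\le\sum_{j\in H}\omega_j|v_j|+\theta\Big(\Gamma-\sum_{j\in H}\omega_j\Big)\le1+2\tau. \tag{8}
$$

The unit sphere of $(\mathcal V,\|\cdot\|_{(\Gamma)})$ has a $\tau$-net of at most $(3/\tau)^D$ points. For some $L=O(D\tau^{-2}\log(3/\tau))$, (8) holds on the whole net with probability at least $3/4$. By Markov's inequality, $|\operatorname{supp}\omega|\le2L(D+1)n/\Gamma$ with probability at least $1/2$. Fix $\omega$ with both properties.

The maximum $S$ of $\|\cdot\|_\omega$ on the sphere satisfies $S\le1+2\tau+\tau S$, so $S\le1+4\tau$. The minimum is at least $1-2\tau-\tau S\ge1-4\tau$. Consequently,
$$
\|v\|_{(\Gamma)}\le\frac{\|v\|_\omega}{1-4\tau}\le(1+\varepsilon)\|v\|_{(\Gamma)}\qquad\forall v\in\mathcal V.
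$$
Replace constraint $i$ by $\|C_i-A_iT(p)\|_\omega\le(1-4\tau)A_ip_0$, and express it by (3). Doing this for every $i$ proves the theorem. □

For fixed $\rho>1$ and polylogarithmic $d$ as large as Theorem 4 requires, the two bounds agree up to polylogarithmic factors. Constant-factor approximation then removes almost all dependence on $n$ for a box, but almost none, in the worst case, for a bounded budget.

## 6 Conclusion

The number of policy parameters and the size of the robust counterpart are separate costs. Under box or symmetric budget uncertainty, a small filter controls both. A polylogarithmic information basis may control only the first. Under simplex uncertainty, such a basis can leave the standard counterpart exactly minimal.

A general method that gains scalability from small bases must therefore use something beyond an exact, cost-independent linear reformulation. It can exploit problem structure, generate constraints for a given cost, or accept approximation when the budget is large. We have not determined the least basis size for which Theorem 1 holds, nor the optimal dependence on $\varepsilon$ in Theorem 5.
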